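# Clearing Combinatorial Auctions: What a Few Partial Bids Are Worth

Claude

*Autonomous unpublished manuscript*

## Abstract

A combinatorial market with $k$ items can be cleared optimally if $k$ bids may be accepted partially. We ask what fraction of this optimum an auctioneer can guarantee with only $\ell<k$ partial bids. We consider auctions with free disposal in which each bid asks for one unit of every item in a bundle. For one unit of supply per item and every $\ell=o(k)$, we show that the answer is $(1+o(1))\,c_\ell/\sqrt{k}$, where

$$c_\ell=\min_{m=1,2,\ldots}\ \frac{m-1+\max\{1,\ell/2\}}{\sqrt m}.$$

Asymptotically, the first two partial bids therefore add nothing to the worst-case guarantee, the third raises it by half, and for large $\ell$ it is about $\sqrt{2\ell/k}$. With $B$ units of each item, the answer is $\Theta((\ell/k)^{1/(B+1)})$ for all $1\le\ell\le k$, with absolute constants. Randomized polynomial time algorithms achieve these guarantees. In single-unit auctions with XOR-bids, measured against the linear relaxation, the constants $c_\ell$ persist for $\ell=o(k(\log\log k/\log k)^2)$. Beyond that order of magnitude, further partial bids improve the guarantee by at most a constant factor.

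## Introduction

Combinatorial auctions are used to sell goods that are worth more together than apart, such as adjacent spectrum licenses or connected freight routes. Bidders name bundles and prices, and the auctioneer looks for the most valuable compatible set of bids. This is the weighted set packing problem. Its integer optimum is hard to compute, and it can be far below the optimum of the linear relaxation, in which bids may be accepted in any fraction.

The all-or-nothing case is well understood in terms of the number of items $k$. Approximation ratios of order $\sqrt k$ are achievable, also against the linear relaxation (Aharoni, Erdős, & Linial 1988; Srinivasan 1999; Lehmann, O'Callaghan, & Shoham 2002), and the exponent cannot be improved in polynomial time (Sandholm 2002; Lehmann, O'Callaghan, & Shoham 2002). With $B$ units of each item, the ratio becomes $O(k^{1/(B+1)})$ (Srinivasan 1999; Briest, Krysta, & Vöcking 2011). Another line of work measures the ratio in terms of bundle size (Füredi, Kahn, & Seymour 1993; Anegg, Angelidakis, & Zenklusen 2021; Taziki & Zenklusen 2026). In all of this work, the output accepts each bid fully or not at all.

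### Few vs. Many Partial Bids

Kothari, Sandholm, and Suri (2003) proposed treating partial acceptance as something permitted but rationed. They showed that $k$ partial bids suffice to reach the optimum surplus of the linear relaxation. They also gave an exchange whose surplus falls to zero if fewer are allowed. Bounds on the number of split objects have since been studied in fair division (Sandomirskiy & Segal-Halevi 2022) and in scheduling (Bismuth *et al.* 2022).

The collapse to zero needs several sellers who must all be served partially. It cannot happen in an auction where the seller may keep unsold goods. There, some fraction of the optimum survives for every budget $\ell$ of partial bids, and it is natural to ask which fraction.

Earlier results give two answers. Using no partial bids secures a fraction of order $1/\sqrt k$. Keeping the full bids and the best $\ell$ partial bids of an optimal vertex secures $\ell/k$. These bounds offer no reward for the first $\sqrt k$ partial bids. We show that this is far from the truth: at $\ell=\sqrt k$, for instance, the right fraction is about $\sqrt2\,k^{-1/4}$. To our knowledge, the range between the two extremes has not been studied before.

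### Clearing Objectives

An auction has $k$ items, with $B\ge1$ units of each and free disposal. Bid $i$ offers a price $p_i\ge0$ for one unit of each item in a nonempty bundle $S_i$. Its *size* is $s_i=|S_i|$.[^1] The bids are partitioned into *groups*, and at most one bid of a group may be accepted, fully or partially. Unless we say that XOR-bids are present, every group is a single bid.

A vector $x\ge0$ is *feasible* if

$$\sum_{i:\,j\in S_i}x_i\le B\ \text{ for each item } j,\qquad \sum_{i\in G}x_i\le1\ \text{ for each group } G .$$

Its *value* is $p\cdot x$. We write $P^*$ for the largest value of a feasible vector, and assume $P^*>0$. An *$\ell$-allocation* is a feasible vector with at most one positive coordinate in each group and at most $\ell$ coordinates strictly between 0 and 1. Let $P_\ell$ be the largest value of an $\ell$-allocation. We study the guarantee

$$g_B(k,\ell)=\inf\, P_\ell/P^*,$$

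where the infimum is over all auctions with $k$ items and supply $B$.

The value is the auction's surplus. Trade volume, the number of units sold, is the special case $p_i=s_i$. In each of our worst-case examples for the guarantee, all prices are equal and all sizes are equal. Our bounds on the guarantee therefore hold for both objectives.

[^1]: Some restriction on quantities is needed. Suppose there are $U$ units of each item and $k$ bids of price 1, where bid $i$ asks for all units of item $i$ and one unit of every other item. Then $P^*\to k$ as $U\to\infty$. A fully accepted bid excludes all others, so $P_\ell\le\ell$ for $\ell\ge1$, and the bound $\ell/k$ cannot be improved.

### Our Results

We first show that $g_B(k,\ell)=\Theta((\ell/k)^{1/(B+1)})$ for all $B\ge 1$ and $1\le\ell\le k$ (Theorem 1). In order of magnitude, allowing $\ell$ partial bids has the same effect as dividing the number of items by $\ell$.

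Our main result concerns the classical case $B=1$. We prove that $g_1(k,\ell)=(1+o(1))\,c_\ell/\sqrt k$ whenever $k/(\ell+1)\to\infty$ (Theorem 2). The constants are as follows.

| $\ell$ | 0, 1, 2 | 3 | 4 | 5 | 6 | 10 | 100 |
|---|---|---|---|---|---|---|---|
| $c_\ell$ | 1 | 3/2 | 2 | $7/\sqrt8$ | $\sqrt8$ | 4 | 14 |

For $\ell=\lfloor k^\alpha\rfloor$ with fixed rational $0\le\alpha<1$, it is NP-hard to improve the exponent $1/2$, even against the weaker benchmark $P_0$ (Theorem 3).

Finally, we allow XOR-bids in single-unit auctions. Let $\lambda=\ln k/\ln\ln k$. The constants $c_\ell$ remain correct for $\ell=o(k/\lambda^2)$, and the guarantee levels off at $\Theta(1/\lambda)$ once $\ell$ reaches order $k/\lambda^2$ (Theorem 4).

Several of our tools are borrowed. The first algorithm adapts randomized rounding with alterations (Raghavan & Thompson 1987; Bansal *et al.* 2012). The second uses exponential clocks (Bruggmann & Zenklusen 2019; Anegg, Angelidakis, & Zenklusen 2021). Projective planes are the standard bad examples for set packing (Füredi, Kahn, & Seymour 1993). The new difficulty is that the full and the partial bids must share the same goods, so a nearly best possible packing has to leave room for $\ell$ more bids of high price. For constant $\ell$, we obtain this room by an argument in the spirit of supersaturation (Erdős & Simonovits 1983).

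## Multi-Unit Auctions

For a vector $z$ and a set of bids $F$, we call $z(F)=\sum_{i\in F}z_i$ the *mass* of $F$, and we write $|z|$ for the total mass. Summing the item constraints shows that every feasible $z$ satisfies

$$\sum_i z_is_i\le Bk. \tag{1}$$

All our algorithms round an optimal feasible vector $x$. Real parameters and random variables are computed to polynomially many bits, and we ignore the negligible error that this causes.

By (1), large bundles have little mass, so a few partial bids can represent them. The next algorithm does this by accepting larger bundles in smaller fractions. Given a rate $0<\rho\le1/20$, put

$$d(s)=\max\left\{2,\ \frac{2\ln(8s)}{B\ln(1/(6\rho))}\right\}.$$

For real $s\ge1$, the function $d(s)$ is nondecreasing and $d(s)/s$ is nonincreasing.

**Ticket-Rounding**$(z,\rho)$

1. Independently give each bid $i$ a Poisson number of tickets, with mean $\rho z_i d(s_i)$. Each ticket of bid $i$ is worth $1/d(s_i)$.
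2. Cancel a ticket of bid $i$ if the *other* tickets issued in Step 1 satisfy any of these conditions:
   - (a) For some item $j\in S_i$, those that belong to bids containing $j$ and are worth at most $1/d(s_i)$ each have total worth at least $B/2$.
   - (b) There are at least $\ell$ of them.
   - (c) Those that belong to bid $i$ have total worth at least $1/2$.
   - (d) One of them belongs to a different bid in the group of $i$.
3. Accept each bid to the extent of the total worth of its surviving tickets.

**Lemma 1** *Let $\ell\ge1$, and let $z$ be feasible with $\rho\sum_i z_id(s_i)\le\ell/8$. If XOR-bids are present, assume also that $\rho\, d(k)\le1/8$. Then **Ticket-Rounding** returns an $\ell$-allocation of expected value at least $\frac\rho2\,p\cdot z$.*

PROOF. Consider an item $j$, and a surviving ticket of greatest worth among the bids containing $j$. It is worth at most $1/2$. By (a), the remaining surviving tickets on $j$ total less than $B/2$, so the supply is respected. By (b), at most $\ell$ tickets survive. By (c), no bid is accepted beyond 1, and by (d), at most one bid of a group is accepted. Thus the output is an $\ell$-allocation.

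A Poisson variable $Z$ with mean $\nu$ satisfies $\mathbb E[Z\phi(Z)]=\nu\,\mathbb E[\phi(Z+1)]$ for every bounded function $\phi$. Hence the expected extent to which bid $i$ is accepted equals $\rho z_i$ times the probability that one extra ticket, added to bid $i$, would survive. It suffices to show that each of the four conditions cancels this ticket with probability at most $1/8$.

For (a), fix $j\in S_i$ and put $d=d(s_i)$. Let $X$ be the total worth in question, so $\mathbb EX\le\rho B$. For $\theta>0$ and $0\le w\le1/d$, convexity gives $e^{\theta w}-1\le wd\,e^{\theta/d}$. Therefore $\ln\mathbb Ee^{\theta X}\le\rho Bd\,e^{\theta/d}$. Choosing $e^{\theta/d}=1/(2\rho)$ gives

$$\Pr[X\ge B/2]\le(2e\rho)^{Bd/2}\le(6\rho)^{Bd/2}\le\frac1{8s_i}.$$

A union bound over $S_i$ settles (a). By Markov's inequality, (b) has probability at most $1/8$, and (c) has probability at most $2\rho\le1/8$. Condition (d) cannot hold without XOR-bids. With them, it has probability at most $\rho\,d(k)\le1/8$, since a group has mass at most 1. □

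**Theorem 1** *For all $B\ge1$ and $1\le\ell\le k$,*

$$\frac1{192}\left(\frac\ell k\right)^{1/(B+1)}\le g_B(k,\ell)\le11\left(\frac\ell k\right)^{1/(B+1)}.$$

*A randomized polynomial time algorithm achieves the lower bound in expectation.*

PROOF. Put $D=(k/\ell)^{1/(B+1)}$, $\rho=1/(48D)$ and $\sigma=BD^B$. Call a bid *small* if $s_i\le\sigma$, and *large* otherwise. One of these classes contributes at least $P^*/2$ to $p\cdot x$. We show that either class can be rounded so that a fraction $\rho/2$ of its contribution is kept in expectation.

For the small bids, sample each independently with probability $\rho x_i$. Fully accept a sampled bid unless one of its items lies in at least $B$ other sampled bids. For a given item, this happens with probability at most $(\rho B)^B/B!\le(e\rho)^B$. A sampled bid is thus rejected with probability at most $\sigma(e\rho)^B=B(e/48)^B\le1/2$.

For the large bids, let $z$ be the restriction of $x$ to them. We have $\ln(8\sigma)\le B\ln(8D)=B\ln(1/(6\rho))$, so $d(\sigma)=2$. By (1),

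$$\rho\sum_iz_id(s_i)\le\rho\cdot\frac2\sigma\cdot Bk=\frac\ell{24},$$

and Lemma 1 applies. This proves the lower bound.

The upper bound is trivial if $D<e$, so let $r=\lfloor D/e\rfloor\ge1$. A *block* consists of $r(B+1)$ bids of price 1. For every set of $B+1$ of these bids, the block has an item that lies in exactly those bids. It therefore uses at most $(er)^{B+1}\le k/\ell$ items. Take $\ell$ disjoint blocks, and pad with unused items.

Accepting every bid to the extent $B/(B+1)$ shows that $P^*\ge\ell rB$. At most $B$ bids of a block can be fully accepted, so $P_\ell\le\ell B+\ell$. The ratio is at most $2/r\le4e/D<11/D$. □

## Single-Unit Auctions

From now on $B=1$. We first record two properties of $c_\ell$. The minimum in its definition is attained at some $m\le\ell+1$, since the expression increases for $m\ge\ell/2-1$. Also,

$$\sqrt{2\ell-4}\le c_\ell\le\sqrt{2\ell}\qquad(\ell\ge2). \tag{2}$$

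The left inequality is the inequality of arithmetic and geometric means. The right one follows by taking $m=\lceil\ell/2\rceil$.

The following example shows where the formula comes from.

**Lemma 2** *For every $\epsilon>0$, if $k/(\ell+1)$ is sufficiently large, then $g_1(k,\ell)\le(1+\epsilon)c_\ell/\sqrt k$.*

PROOF. Let $m\le\ell+1$ attain the minimum in $c_\ell$, and let $q$ be the largest prime with $m(q^2+q+1)\le k$. The ratio of consecutive primes tends to 1, so $q\ge\sqrt{k/m}/(1+\epsilon)$ when $k/m$ is large. Take $m$ disjoint projective planes of order $q$. The points are the items, and every line is a bid of price 1. Accepting each line to the extent $1/(q+1)$ gives

$$P^*\ge mq\ge\sqrt{km}/(1+\epsilon).$$

Any two lines of a plane meet. A plane with a fully accepted line therefore contributes only 1. If $u\ge2$ lines of a plane are partially accepted, then the fractions of any two sum to at most 1, and the plane contributes at most $u/2$. A plane with $u$ partial bids thus always contributes at most $\max\{1,u/2\}$. Summing over the planes,

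$$P_\ell\le m-1+\max\{1,\ell/2\}=c_\ell\sqrt m.\qquad\square$$

To match this example, we combine a packing of full bids with $\ell$ bids accepted at one half. The next two lemmas supply these parts, and both hold with XOR-bids.

Two bids *conflict* if they share an item or a group. Let $N(i)$ be the set of bids that conflict with $i$, including $i$ itself. Every feasible $z$ satisfies $z(N(i))\le s_i+1$.

**Clock-Rounding**$(z,t)$, for a deadline $0<t\le\infty$

1. Give each bid $i$ with $z_i>0$ an independent clock, which rings after an exponential time of rate $z_i$.
2. Return the set $M$ of bids $i$ whose clock rings by time $t$ and before every other clock in $N(i)$.

No two bids of $M$ conflict, so all can be fully accepted. We write $p(M)$ for their total price.

**Lemma 3** *For feasible $z$,*

$$\Pr[i\in M]\ge\frac{z_i}{s_i+1}\left(1-e^{-t(s_i+1)}\right).$$

*If $t<\infty$ and all bids in the support of $z$ have size at most $\sigma$ and price at most $\tau$, then*

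$$\operatorname{Var}p(M)\le\tau^2\,t|z|\left(1+t^2(\sigma+1)^2\right).$$

PROOF. Put $w_i=z(N(i))$. Conditioning on the time at which $i$ rings gives $\Pr[i\in M]=z_i\int_0^te^{-aw_i}\,da$. The first claim follows from $w_i\le s_i+1$.

The indicator of $i\in M$ has variance at most $tz_i$. The indicators of two distinct conflicting bids have nonpositive covariance. For nonconflicting bids $i$ and $f$, put $w_{if}=z(N(i)\cap N(f))$. Then

$$\Pr[i,f\in M]=z_iz_f\int_0^t\!\!\int_0^t e^{-aw_i-bw_f+\min\{a,b\}w_{if}}\,da\,db .$$

The integrand is at most 1, and omitting the last term of the exponent gives $\Pr[i\in M]\Pr[f\in M]$. The covariance is therefore at most $z_iz_ft^2(1-e^{-tw_{if}})\le z_iz_ft^3w_{if}$. For each $i$ in the support,

$$\sum_fz_fw_{if}=\sum_{v\in N(i)}z_v\,z(N(v))\le(\sigma+1)^2 .$$

Summing the variances and covariances proves the second claim. □

**Lemma 4** *Let $\ell\ge1$. Let $h$ be feasible and supported on bids of size at most $\sigma$, with $|h|\ge8\ell\sqrt\sigma$. In expected polynomial time, we can find $\ell$ bids in the support of $h$, from distinct groups, that can all be accepted at one half.*

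PROOF. Draw $2\ell$ bids independently from the distribution $h/|h|$. Two draws lie in the same group with probability at most $1/|h|$. Let $h(j)\le1$ be the mass of the bids containing item $j$. Three draws share an item with probability at most

$$\sum_j\frac{h(j)^3}{|h|^3}\le\sum_j\frac{h(j)}{|h|^3}\le\frac\sigma{|h|^2}.$$

The expected number of such pairs and triples is at most $2\ell^2/|h|+\frac43\ell^3\sigma/|h|^2<\ell/2$. With probability at least $1/2$, there are at most $\ell$ of them. Deleting one draw from each leaves at least $\ell$ bids from distinct groups, with no item in three of them. □

Below, we say that we can *find* an allocation if a randomized algorithm returns it in expected polynomial time. By repetition, an inverse polynomial success probability is enough. No allocation is worth more than $P^*$. Hence a random allocation of expected value at least $aP^*$ is worth at least $a'P^*$ with probability at least $a-a'$.

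### A Constant Number of Partial Bids

The clocks produce a packing whose prices have a large sum of squares. We show that its most expensive bid can almost always be replaced by $\ell$ bids at one half, each at least as expensive.

The following inequality converts these two facts into the constant $c_\ell$. If $\ell\ge2$ and $a_1\ge\cdots\ge a_m\ge0$, then

$$\frac\ell2a_1+a_2+\cdots+a_m\ \ge\ c_\ell\sqrt{a_1^2+\cdots+a_m^2}. \tag{3}$$

For the vector consisting of $r$ ones followed by zeros, this is the definition of $c_\ell$. Every nonincreasing nonnegative vector is a nonnegative combination of these. The left side is linear, so the triangle inequality gives (3).

**Lemma 5** *Fix $\ell\ge0$ and $0<\epsilon<1$. For sufficiently large $k$, with or without XOR-bids, we can find an $\ell$-allocation of value at least $(1-\epsilon)c_\ell P^*/\sqrt k$.*

PROOF. Put $T=c_\ell P^*/\sqrt k$. Choose a constant $K>3c_\ell$ such that

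$$(1-e^{-K})(1-3c_\ell/K)^2\ge1-\epsilon/2 .$$

Call a bid *small* if $s_i+1\le\sqrt k/K$, *large* if $s_i>K\sqrt k$, and *medium* otherwise.

If some bid has price at least $T$, we accept it and stop. Otherwise, by (1), the large bids contribute at most $T\sqrt k/K=c_\ell P^*/K$ to $p\cdot x$. If the small bids contribute at least $2c_\ell P^*/K$, we run **Clock-Rounding** on them with $t=\infty$. By Lemma 3 its expected value is at least $2T$, and we are done.

We may therefore assume that the restriction $z$ of $x$ to the medium bids satisfies $p\cdot z\ge(1-3c_\ell/K)P^*$. For large $k$, medium bids have size at least $\sqrt k/(2K)$, so $|z|\le2K\sqrt k$.

Run **Clock-Rounding** on $z$ with $t=K^2/\sqrt k$, and put $Q=\sum_{i\in M}p_i^2$. Every medium bid has $t(s_i+1)\ge K$. Lemma 3, the Cauchy–Schwarz inequality and (1) give, for large $k$,

$$\mathbb EQ\ \ge\ (1-e^{-K})\sum_i\frac{p_i^2z_i}{s_i+1}\ \ge\ (1-e^{-K})\frac{(p\cdot z)^2}{k+|z|}\ \ge\ (1-\epsilon)\frac{(P^*)^2}k. \tag{4}$$

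For a set $F$ of medium bids, let $A(F)$ be the set of bids in the support of $z$ that conflict with no bid of $F$. Put $\mu=8\ell\sqrt{K\sqrt k}$. Call $i\in A(F)$ *fragile for $F$* if

$$z(\{f\in A(F):p_f\ge p_i\})<\mu .$$

The bids fragile for a given $F$ have total mass at most $\mu$, as we see by applying the definition to the cheapest of them.

Let $\mathcal B$ be the event that, for some $F$ and some $i$ fragile for $F$, all clocks of $F\cup\{i\}$ ring by time $t$. Such an $i$ is not in $F$, and clock $f$ rings by time $t$ with probability at most $tz_f$. Hence

$$\Pr[\mathcal B]\ \le\ t\mu\sum_F\prod_{f\in F}tz_f\ \le\ t\mu\,e^{t|z|}\ \le\ t\mu\,e^{2K^3}=O(k^{-1/4}). \tag{5}$$

We now describe the output. If $\ell\le2$ or $M$ is empty, we return $M$. Otherwise, let $i$ be a most expensive bid of $M$, and put $F=M\setminus\{i\}$. Note that $i\in A(F)$. If $i$ is fragile for $F$, we again return $M$. If it is not, we apply Lemma 4 to the restriction of $z$ to $\{f\in A(F):p_f\ge p_i\}$. We accept the resulting $\ell$ bids at one half, and the bids of $F$ fully.

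The output is always worth at least $p(M)\ge\sqrt Q$. Outside $\mathcal B$, it is worth at least $c_\ell\sqrt Q$. This follows from (3) if $\ell\ge3$, and from $c_\ell=1$ if $\ell\le2$.

Let $\pi$ be the probability that the output is worth at least $(1-\epsilon)T$. If it is worth less, then $Q<T^2$, and either $\mathcal B$ occurs or $Q<(1-\epsilon)^2(P^*)^2/k$. In every case $Q\le(P^*)^2$. Therefore

$$\mathbb EQ\le(1-\epsilon)^2\frac{(P^*)^2}k+T^2\Pr[\mathcal B]+\pi(P^*)^2 .$$

Together with (4) and (5), this gives $\pi\ge\epsilon(1-\epsilon)/(2k)$ for large $k$. □

### A Growing Number of Partial Bids

When $\ell$ is large, the union bound in (5) is too weak. Instead, we set aside a reserve of expensive bids before running the clocks. The value of the packing is now concentrated. It therefore remains close to its mean even on the event, of small constant probability, that a constant fraction of the reserve is left unblocked.

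**Lemma 6** *Fix $0<\epsilon<1$. If both $\ell$ and $k/\ell$ are sufficiently large, we can find an $\ell$-allocation of value at least $(1-\epsilon)\sqrt{2\ell/k}\;P^*$.*

PROOF. Choose a constant $K>4$ with $(1-2/K)(1-4/K)\ge1-\epsilon/2$. Implied constants below depend only on $K$. Put

$$R=\sqrt{k/\ell},\qquad\sigma=100KR,\qquad\mu=\frac k\sigma=\frac{\ell R}{100K}.$$

Call a bid *small* if $s_i+1\le R/K$, *large* if $s_i>\sigma$, and *medium* otherwise. Write

$$x=x^{\rm small}+x^{\rm large}+h+z .$$

Here the *reserve* $h$ consists of the most expensive $\mu$ units of medium mass, or all of it if there is less, and $z$ is the remaining medium mass. One bid may be split between $h$ and $z$. All four vectors are feasible.

If $p\cdot x^{\rm small}\ge2P^*/K$, then **Clock-Rounding** on $x^{\rm small}$ with $t=\infty$ has expected value at least $2P^*/R$. This exceeds our target by a constant factor, and we are done.

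Next suppose that $p\cdot(x^{\rm large}+h)\ge2P^*/K$. We run **Ticket-Rounding** on this vector with $\rho=2K/R$. For large $R$, we have $\rho\le1/20$ and $d(\sigma)\le3$. By (1) and the monotonicity properties of $d$,

$$\rho\sum_i(x^{\rm large}_i+h_i)\,d(s_i)\le3\rho\left(\frac k\sigma+\mu\right)=0.12\,\ell\le\frac\ell8 .$$

Lemma 1 gives expected value at least $2P^*/R$, and again we are done.

In the remaining case, $p\cdot z\ge(1-4/K)P^*>0$. In particular $z\ne0$, so $|h|=\mu$. Let $\tau>0$ be the highest price in the support of $z$. Every bid in the support of $h$ has price at least $\tau$. For large $R$, medium bids have size at least $R/(2K)$, so $|z|\le2Kk/R=2K\ell R$.

Run **Clock-Rounding** on $z$ with $t=K^2/R$, and put

$$I=\sum_i\frac{p_iz_i}{s_i+1}.$$

We have $t|z|\le2K^3\ell$ and $t(\sigma+1)\le101K^3$. By Lemma 3, $\mathbb E\,p(M)\ge(1-e^{-K})I$ and $\operatorname{Var}p(M)=O(\tau^2\ell)$. Chebyshev's inequality shows that, with probability $1-O(1/\ell)$,

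$$p(M)\ge(1-e^{-K})I-\tau\ell/K. \tag{6}$$

Call a bid $f$ in the support of $h$ *free* if no clock in $N(f)$ rings by time $t$. A free bid conflicts with no bid of $M$. Each such $f$ is free with probability

$$e^{-tz(N(f))}\ge\delta,\qquad\text{where }\delta=e^{-101K^3}.$$

The $h$-mass $H$ of the free bids lies in $[0,\mu]$ and has mean at least $\delta\mu$. Hence $\Pr[H\ge\delta\mu/2]\ge\delta/2$. For large $\ell$, this event and (6) hold together with probability at least $\delta/4$.

Suppose that both hold. Since $\delta\mu/2=\Omega(\ell R)$ and $8\ell\sqrt\sigma=O(\ell\sqrt R)$, Lemma 4 applies to the free part of $h$ when $R$ is large. We accept the resulting $\ell$ bids at one half, and the bids of $M$ fully. This is an $\ell$-allocation of value at least

$$(1-e^{-K})I-\frac{\tau\ell}K+\frac{\tau\ell}2\ \ge\ \left(1-\frac2K\right)\left(I+\frac{\tau\ell}2\right).$$

It remains to see that $I$ and $\tau$ cannot both be small. By Cauchy–Schwarz and (1),

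$$(p\cdot z)^2\le I\sum_ip_iz_i(s_i+1)\le I\tau(k+|z|)\le I\tau k\,(1+2K/R).$$

Consequently,

$$I+\frac{\tau\ell}2\ \ge\ \sqrt{2I\tau\ell}\ \ge\ \frac{(1-4/K)P^*}{\sqrt{1+2K/R}}\sqrt{\frac{2\ell}k}.$$

By the choice of $K$, the allocation reaches the target when $R$ is large. □

For a given $\epsilon$, Lemma 6 and (2) cover all $\ell$ above a constant. Lemma 5 covers each of the finitely many remaining values. Together with Lemma 2, they prove our main result.

**Theorem 2** *For every $0<\epsilon<1$, there is a constant $C$ such that, for all $\ell\ge0$ and $k\ge C(\ell+1)$,*

$$(1-\epsilon)\frac{c_\ell}{\sqrt k}\ \le\ g_1(k,\ell)\ \le\ (1+\epsilon)\frac{c_\ell}{\sqrt k}.$$

*For fixed $\epsilon$, an $\ell$-allocation achieving the lower bound can be found in expected polynomial time.*

### Hardness of Doing Better

Theorem 2 compares $\ell$-allocations with $P^*$. One might hope for a much better ratio against the all-or-nothing optimum $P_0$. The standard reduction from independent set, applied to many copies of a graph, rules this out. We use the theorem of Zuckerman (2007) that, for every fixed $\epsilon>0$, it is NP-hard to approximate maximum independent set in $n$-vertex graphs within a factor $n^{1-\epsilon}$.

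**Theorem 3** *Fix a rational $0\le\alpha<1$ and $0<\epsilon<1/2$, and put $\ell=\lfloor k^\alpha\rfloor$. In single-unit auctions, it is NP-hard to compute an $\ell$-allocation of value at least $(\ell/k)^{1/2-\epsilon}P_0$.*

PROOF. Take a graph with $n$ vertices and independence number $a$. Form a block with one bid of price 1 for each vertex. The bundle of a vertex consists of its incident edges and one private item. The block has at most $n^2$ items, and its packings are the independent sets of the graph.

Put $k=\lceil n^{2/(1-\alpha)}\rceil$, so that $n^2\le k/\ell\le4n^2$. Take $\ell$ disjoint blocks and pad to $k$ items. Then $P_0=\ell a$.

An allocation as in the statement is worth at least $\ell u$, where $u=\frac12n^{2\epsilon-1}a$. Its partial bids contribute at most $\ell$, so some block has at least $u-1$ fully accepted bids. The larger of this set and a single vertex is an independent set of size at least $u/2$. This approximates $a$ within a factor $4n^{1-2\epsilon}$, which is at most $n^{1-\epsilon}$ for large $n$. □

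## Auctions with XOR-Bids

We now allow arbitrary groups, so that a bidder can offer mutually exclusive alternatives. Let $g^\oplus(k,\ell)$ be the infimum of $P_\ell/P^*$ over single-unit auctions with XOR-bids. The benchmark $P^*$ may combine fractions of several bids from one group, although an allocation may not. A guarantee against $P^*$ therefore also holds against the best allocation with any number of partial bids.

Kothari, Sandholm, and Suri (2003) showed that partial acceptance does not make exact clearing with XOR-bids tractable. It does help with approximation, and over most of the range it helps as much as it does without XOR-bids. Recall that $\lambda=\ln k/\ln\ln k$.

**Theorem 4** *For every $0<\epsilon<1$, there is a constant $C$ such that the conclusions of Theorem 2 hold for $g^\oplus(k,\ell)$ whenever $k\ge16$ and $k\ge C(\ell+1)\lambda^2$. Moreover, for large $k$ and uniformly over all $\ell\ge0$,*

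$$g^\oplus(k,\ell)=\Theta\left(\min\left\{\sqrt{\frac{\ell+1}k},\ \frac1\lambda\right\}\right).$$

PROOF. The example of Lemma 2 still applies, and Lemmas 3, 4 and 5 already allow XOR-bids. The proof of Lemma 6 uses their absence only when it invokes Lemma 1. There we must now also check that $\rho\,d(k)\le1/8$.

For $C$ large enough, $\rho=2K/R\le1/(100\lambda)$. Then $\ln(1/(6\rho))\ge\ln\lambda\ge\frac12\ln\ln k$. Since $\ln(8k)\le2\ln k$, we obtain $d(k)\le8\lambda$, and so $\rho\,d(k)\le0.08$. This proves the first claim.

Next we show that $g^\oplus(k,\ell)=O(1/\lambda)$ for every $\ell$. We use a standard example from congestion problems (compare Leighton, Rao, & Srinivasan 1998). Let $r=\lfloor\lambda\rfloor$, so that $r^r\le k$. Take $r$ groups, each with $r$ bids of price 1. For every way of choosing one bid from each group, create an item that lies in exactly the chosen bids.

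Setting every coordinate to $1/r$ is feasible, so $P^*\ge r$. An allocation uses at most one bid from each group. Its accepted bids therefore share an item, and it is worth at most 1.

Finally, take $C$ for $\epsilon=1/2$, and put $\ell_0=\lfloor k/(C\lambda^2)\rfloor-1$. For $\ell\le\ell_0$, the stated order follows from the first claim and $c_\ell=\Theta(\sqrt{\ell+1})$. For $\ell>\ell_0$, we have $g^\oplus(k,\ell)\ge g^\oplus(k,\ell_0)=\Omega(1/\lambda)$, and the example gives the matching upper bound. □

## Conclusions

We studied how much of the linear relaxation an auctioneer can secure with a limited number of partial bids, assuming free disposal and bids on sets of items. In an exchange, one partial bid too few can destroy the entire surplus. In these auctions the guarantee instead grows gradually, and for single-unit supply and $\ell=o(k)$ we determined it up to a factor $1+o(1)$. The asymptotically worst markets consist of disjoint projective planes. With XOR-bids the same constants apply until $\ell$ approaches $k(\log\log k/\log k)^2$.

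Two cases are settled here only up to constant factors. One is the range in which $\ell$ is a constant fraction of $k$, where the planes in our example have bounded order. The other is supply $B\ge2$, where feasibility is no longer a condition on pairs of bids and the sum of squares argument does not apply directly. Finding the leading constants in these cases would be a natural next step.
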